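# The Complexity of Each Bayesian Network Specified with Two Logical Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify inference in relational Bayesian networks one specification at a time. Fix any specification written in two-variable first-order logic with equality, and take the domain and the evidence as input. We prove that computing the probability of the evidence is either polynomial or #P-hard; the corresponding decision problem is either in P or PP-complete under Turing reductions. Negation, nested quantifiers and binary evidence are all unrestricted. The same method gives a decidable dichotomy for two-variable sentences over probabilistic databases. The bound of two is optimal: unless P = PP, some specification with three variables has intermediate complexity.

## 1 Introduction

A relational language can describe a very large Bayesian network with a handful of formulas. Cozman and Mauá [7] charted the cost of inference for many such languages. Among their measures is *query complexity*, in which the specification is fixed while the domain and the observations vary. They showed that query complexity is PP-complete for the two-variable fragment $\mathsf{FFFO}^2$, and already for the description logics $\mathsf{ALC}$ and $\mathsf{EL}$.

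Such a result says that *some* specification in the language is hard. It does not describe the complexities of the others. Much of lifted inference is built on two-variable logic, where inference without evidence is polynomial in the domain size [1, 21, 24]. Binary evidence can make it #P-hard [23], and the known remedies restrict the evidence, to bounded Boolean rank [22] or to bounded treewidth [15]. In this paper the evidence is arbitrary, and we ask what complexity a single specification can have.

To see what may happen, let $\mathsf{writes}(x,y)$ hold independently with some fixed probability, and define
$$\mathsf{active}(x)\equiv\exists y:\mathsf{writes}(x,y),\qquad \mathsf{alike}(x,y)\equiv\big(\mathsf{active}(x)\leftrightarrow\mathsf{active}(y)\big).$$
Given evidence on $\mathsf{writes}$, the groundings of $\mathsf{active}$ are independent. Each connected component of the evidence on $\mathsf{alike}$ leaves at most two possibilities, so inference is polynomial. Now replace $\leftrightarrow$ by $\wedge$. Negative evidence on $\mathsf{alike}$ then asks for a weighted count of independent sets, and inference is #P-hard.

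We prove that there is nothing between these two behaviors. The proof leads to the dichotomy for counting constraint satisfaction problems (#CSP) [2, 10, 5, 4], but three obstacles stand in the way.

- Quantifiers make *all* pairs of individuals interact, including those about which nothing is observed.
- Eliminating quantifiers produces signed weights. These are applied once per individual, and there is no given way to copy a variable.
- The probability of the evidence is a signed sum of partition functions, whose hard terms may cancel.

Section 2 fixes notation. Section 3 states the dichotomy and the three propositions behind it. Section 4 turns to probabilistic databases, Section 5 to three variables, and Section 6 to open problems.

*Proofs are deferred to Appendix A.*

## 2 Some notation, and a few borrowed results

We follow the terminology of [7]. A *specification* $\mathbb S$ gives each relation of a finite vocabulary either a rational probability (a *root* relation) or a first-order definition. The definitions are acyclic. On the domain $\{1,\dots,N\}$, ground root atoms are independent, and the other atoms follow from their definitions. The specification is in $\mathsf{FFFO}^k$ if each definition uses at most $k$ logical variables (*logvars*). Logvars may be reused, and equality is allowed.

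*Evidence* is a set of truth assignments to ground atoms, root or defined. The number $N\ge1$ is always in unary. The function $\mathsf{PROB}[\mathbb S]$ maps $(N,\mathbf E)$ to $\mathbb P(\mathbf E)$. The language $\mathsf{QINF}[\mathbb S]$ consists of the tuples $(N,\mathbf Q,\mathbf E,\gamma)$ with $\mathbb P(\mathbf E)>0$ and $\mathbb P(\mathbf Q\mid\mathbf E)>\gamma$. It is always in PP [7, Theorem 7]. All reductions, written $\le$, are polynomial-time Turing reductions.

Let $\Gamma$ be a set of functions on a finite domain. The problem $\#\mathsf{CSP}(\Gamma)$ asks for the sum, over all assignments to some variables, of a given product of functions from $\Gamma$ applied to those variables.

**Fact 1** (Cai and Chen [4]). *If $\Gamma$ is a finite set of rational-valued functions, possibly with negative values, then $\#\mathsf{CSP}(\Gamma)$ is in FP or is #P-hard.*

**Fact 2** (Bulatov and Grohe [3]; see [5, Lemma 5]). *If $f$ is a binary function whose matrix has positive rational entries and rank at least two, then $\#\mathsf{CSP}(\{f\})$ is #P-hard.*

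**Fact 3** (Kopczyński and Tan [14, Proposition 3.1]). *Suppose a multitape Turing machine decides whether $N\in X$, given $N$ in binary, in $O(N)$ steps. Then some three-variable sentence with binary relations has a model of size $N$ exactly when $N\in X$.*

## 3 Two logvars: a dichotomy for query complexity

### 3.1 The dichotomy

**Theorem 1.** *Let $\mathbb S$ be a specification in $\mathsf{FFFO}^2$. Then $\mathsf{PROB}[\mathbb S]$ is in FP or is #P-hard. In the first case $\mathsf{QINF}[\mathbb S]$ is in P. In the second it is PP-complete with respect to Turing reductions.*

The theorem covers every specification in the languages $\mathsf{ALC}$, $\mathsf{EL}$ and $\mathsf{DLLite^{nf}}$ of [7]. Its polynomial side contains algorithms of quite different natures.

**Example 1.** Let $A$ and $A'$ be unary roots of probability $1/2$, and define $\mathsf{odd}(x,y)\equiv A(x)\oplus A'(x)\oplus A(y)$. Evidence is a linear system over the two-element field, and Gaussian elimination computes its probability. □

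**Example 2.** Let $q_0,\dots,q_3$ be the universal closures of $A(x)\vee S_1(x,y)$, $S_1(x,y)\vee S_2(x,y)$, $S_2(x,y)\vee S_3(x,y)$ and $S_3(x,y)\vee A'(y)$. Define $X\equiv(q_0\wedge q_2)\vee(q_0\wedge q_3)\vee(q_1\wedge q_3)$. Inclusion–exclusion produces the hard sentence $q_0\wedge q_1\wedge q_2\wedge q_3$ twice, with opposite signs, and inference is polynomial [8, 12]. □

### 3.2 Templates and expansions

We encode evidence as a colored graph. A *signature* $\Sigma$ has finitely many *sorts* and finitely many *colors*. Colors come with an involution $c\mapsto\bar c$, and there is a *null* color $0=\bar0$. An *instance* $G$ gives each vertex $v$ a sort $s(v)$, and each ordered pair of distinct vertices a color $c(u,v)=\overline{c(v,u)}$. Pairs of non-null color are *edges*.

**Definition 1.** A *template* $T=(D,w,R,B)$ consists of a finite set $D$ of values, rational weights $w_s(a)$ of any sign, nonnegative rational $D\times D$ matrices $R_c$, and a symmetric positive rational matrix $B$, the *background*. We require that $R_{\bar c}=R_c^{\mathsf T}$ and that all entries of $R_0$ be $1$. Its partition function is
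$$Z_T(G)=\sum_{\sigma:V(G)\to D}\ \prod_v w_{s(v)}(\sigma_v)\prod_{\{u,v\}}R_{c(u,v)}(\sigma_u,\sigma_v)\,B(\sigma_u,\sigma_v).$$
In a *plain* template, all entries of $B$ are $1$, and the weights may be rational Laurent polynomials in a fixed number of indeterminates.

A family of templates is *coherent* if there is one function $\Phi$ such that $B(a,b)=\Phi\big((R_c(a,b))_c\big)$ throughout the family. Two values are *twins* if they have the same row in every $R_c$. Under coherence, $Z_T$ does not change if we merge twins, adding their weights. Nor does it change if we delete values whose weights are all zero. Repeating these two operations yields a *reduced* template, to which neither applies. An *isomorphism* is a bijection of values that preserves $w$, $R$ and $B$.

For a finite set $K$, the signature $\Sigma[K]$ has the colors of $\Sigma$ and the sorts $(s,\rho)$, where $\rho$ maps $K$ to colors. For $K\subseteq V(G)$, let $G[K]$ be the induced instance. Let $G/K$ be the instance over $\Sigma[K]$ on the remaining vertices, in which $v$ has sort $(s(v),(c(u,v))_{u\in K})$. We write $G=G[K]+G/K$.

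**Definition 2.** An *expansion* of a function $Z$ on instances is an identity
$$Z(G)=\sum_{K\subseteq V(G),\ |K|\le k}\ \ \sum_{(\gamma,T)\in F(G[K])}\gamma\,Z_T(G/K),\tag{1}$$
where $k$ is a constant. Each $F(\theta)$ is a finite list of pairwise non-isomorphic reduced templates with nonzero rational coefficients. Renaming the vertices of $\theta$ merely renames the sorts in $F(\theta)$. All the templates together must be coherent.

A template in $F(\theta)$ is *leading* if no template of the expansion has more values, and none with equally many occurs in an $F(\theta')$ with $\theta'$ smaller than $\theta$.

### 3.3 Three steps

The first step removes the logic.

**Proposition 1.** *For $\mathbb S$ in $\mathsf{FFFO}^2$, the function $\mathsf{PROB}[\mathbb S]$ is equivalent under $\le$ to a function with an expansion. The expansion can be computed from $\mathbb S$.*

The second step removes the background and rules out any further cancellation of a leading term.

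**Proposition 2.** *Each template $T$ has a plain template $T^\circ$ with $Z_T\le Z_{T^\circ}$ and the following property: if $T$ is leading in an expansion of $Z$, then $Z_{T^\circ}\le Z$.*

The third step handles signed weights without equality constraints.

**Proposition 3.** *The partition function of a plain template is in FP or is #P-hard.*

## 4 A detour into probabilistic databases

For a sentence $\varphi$, the problem $\mathsf{PQE}[\varphi]$ receives a domain and a separate rational probability for each ground atom, and asks for $\mathbb P(\varphi)$. Dalvi and Suciu [8] proved a dichotomy for unions of conjunctive queries, and Kenig and Suciu [13] showed that the probabilities $0$, $1/2$ and $1$ suffice for hardness. Gribkoff, Van den Broeck and Suciu [12] added negation for a class of universally quantified two-variable CNFs. Those dichotomies do not cover arbitrary nesting of negation and quantifiers.

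Apply Theorem 1 to the single definition $X\equiv\varphi$, with all roots of probability $1/2$. This gives a dichotomy for every two-variable $\varphi$ when probabilities lie in $\{0,1/2,1\}$.

For arbitrary probabilities there is an explicit criterion. Nullary atoms can be removed by considering their truth values separately. Each template in the expansion for $\varphi$ then carries a matrix $M_{\mathbf p}$, whose entries are polynomials in the probabilities $\mathbf p$ of the atoms about one pair of individuals (Appendix A.6). Call $\varphi$ *separable* if all these matrices have rank at most one. This property is decidable.

**Theorem 2.** *Let $\varphi$ be a sentence in $\mathsf{FFFO}^2$. If $\varphi$ is separable, then $\mathsf{PQE}[\varphi]$ is in FP. Otherwise it is #P-hard, even for probabilities from a finite set that depends only on $\varphi$.*

## 5 Three logvars: the dichotomy fails

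For unrestricted first-order sentences, tractability is known to be undecidable [12]. With three logvars, the dichotomy for specifications is itself false.

**Theorem 3.** *If $\mathsf P\ne\mathsf{PP}$, there is a specification $\mathbb S$ in $\mathsf{FFFO}^3$ such that $\mathsf{QINF}[\mathbb S]$ is neither in P nor PP-hard with respect to Turing reductions.*

## 6 Conclusion

Assuming $\mathsf P\neq\mathsf{PP}$, the specifications in $\mathsf{FFFO}^k$ split into polynomial and PP-complete ones exactly when $k\le2$.

Three questions remain open. We give no procedure that decides which side of Theorem 1 contains a given specification, although Theorem 2 has one. Our reductions are Turing reductions, whereas [7] emphasizes many-one reductions. Finally, coherence rests on the convention of [7] that every atom may be observed, so models with permanently hidden relations need a further idea.

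## Appendix A. Proofs

For vectors $x$ and $m$, write $x^m=\prod_ax_a^{m_a}$. An *exponential polynomial* is a function $m\mapsto\sum_{x\in X}Q_x(m)x^m$ of a fixed number of integer variables. The *frequencies* $x$ have nonzero entries, and the $Q_x$ are polynomials of degree at most a constant $k$.

By confluent Vandermonde elimination, one coordinate at a time, the values on any box of side $(k+1)|X|$ determine the $Q_x$. Given $X$, they can be computed in polynomial time, over $\mathbb Q$ or over a field of rational functions in a fixed number of indeterminates. We call this *interpolation*.

We also use that a product of nonzero exponential sums with positive rational frequencies is nonzero. This holds because the group algebra of a torsion-free abelian group has no zero divisors.

### A.1 Proof of Proposition 1

We use the signed elimination of quantifiers from [24] and the decomposition into pairs from [1, 21].

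Unfold the definitions into two-variable formulas over the roots. Root atoms that mention three or more distinct individuals occur in no grounded definition, so evidence on them contributes a known factor. Dummy arguments of defined relations can be dropped.

A sort is a set of assignments about at most one individual. A color is a set of assignments about an ordered pair of distinct individuals, and the null color is the empty set. Evidence and instances now translate into each other, with nullary assignments attached to individual $1$. Let $Z(G)$ be the probability of the evidence $G$. We fix the values of the nullary roots, and take the resulting linear combination at the end.

Write each quantified subformula as $\psi_i(x)=\exists y:\chi_i(x,y)$, using negation and exchanging logvars as needed. A *type* assigns truth values to the $\psi_i$ and to the root atoms about one individual. Given types for all individuals, evaluate formulas *formally*, reading their outermost quantified subformulas from the types. Call $u$ a *witness for $i$ at $v$* if $\chi_i(v,u)$ is formally true.

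By induction on quantifier depth, each interpretation of the roots agrees with exactly one labeling by types such that, for all $v$ and $i$, the type of $v$ affirms $\psi_i$ if and only if $i$ has a witness at $v$. For that labeling, formal truth is truth.

The indicator of "some witness" is $1$ minus the indicator of "no witness". Accordingly, a *state* is a pair $a=(\tau,I)$, where $\tau$ is a type and $I$ is a set of indices containing all those that $\tau$ denies. Define two quantities.

- The weight $w_s(a)$ is zero if $\tau$ violates $s$ or if the individual is its own witness for some $i\in I$. Otherwise it is the probability of the root part of $\tau$, times $-1$ for each $i\in I$ that $\tau$ affirms.
- The entry $M_c(a,b)$ is the probability, over the root atoms about a pair in states $a,b$, that $c$ holds formally and neither individual is a witness for an index in the other's set $I$.

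Expanding the indicators gives
$$Z(G)=\sum_\sigma\prod_vw_{s(v)}(\sigma_v)\prod_{\{u,v\}}M_{c(u,v)}(\sigma_u,\sigma_v).$$
Put $B=M_0$, so that $0\le M_c\le B$. Wherever $B>0$, put $R_c=M_c/B$.

Let $\beta$ be a valuation of the root atoms about a pair, of probability $p_\beta>0$. Let $c_\beta$ be the color that observes exactly $\beta$. The entries of $M_{c_\beta}$ lie in $\{0,p_\beta\}$, and $\sum_\beta M_{c_\beta}=B$. So if $B(a,b)>0$, some $R_{c_\beta}(a,b)$ is nonzero, and $B(a,b)=p_\beta/R_{c_\beta}(a,b)$ for every such $\beta$. This gives coherence.

Call $a$ a *king* if $B(a,a)=0$; the name comes from [11]. In a nonzero term each king occurs at most once. Fix the bounded set $K$ of vertices that carry kings, and fix their states. Absorb their interactions with the other vertices into weights over $\Sigma[K]$.

The remaining states of a nonzero term form a *clique*, meaning a set $A$ with $B>0$ on $A\times A$. By Möbius inversion, the sum over assignments whose image is a clique equals $\sum_Ac_A\sum_{\sigma:V\setminus K\to A}$. Here $A$ ranges over cliques, and $c_A=\sum(-1)^{|A'\setminus A|}$ over the cliques $A'\supseteq A$.

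Each inner sum is the partition function of a template. Reduce these templates, collect isomorphic ones, and drop zero coefficients. This gives (1). □

### A.2 Probes

The next lemma adapts arguments of Lovász [17] and of Cai and Govorov [6] on recovering a weighted graph from its partition function.

A *virtual instance* is a formal linear combination of instances on one vertex set. Weights of assignments extend linearly.

Let $T$ be reduced, with $d\ge1$ values. Let $C$ be a set of *hubs*, and let $\sigma:C\to D$ take each value at least $4d+k$ times. The template $T[\sigma]$ over $\Sigma[C]$ has the same $D,R,B$, and weights
$$f_a(s,\rho)=w_s(a)\prod_{u\in C}R_{\rho(u)}(\sigma_u,a).$$
A *rival* is a template $T'$ over $\Sigma[C]$, with at most $d$ values, whose weights have the form
$$f'_b(s,\rho)=\zeta_b(s,\rho|_K)\prod_{u\in C\setminus K}R'_{\rho(u)}(\sigma'_u,b).$$
Here $K\subseteq C$, $|K|\le k$, $\sigma':C\setminus K\to D'$, and the $\zeta_b$ are arbitrary. The rival *matches with factor $x$* if there are a bijection $g:D\to D'$ and nonzero scalars $x_a$ with $f'_{g(a)}=x_af_a$ and $R'_c(g(a),g(b))=R_c(a,b)$ for all $a,b,c$.

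**Lemma 1.**

1. *For each $a$, there is a virtual vertex $e_a$ with $f_a(e_a)=1$ and $f_b(e_a)=0$ for $b\ne a$.*
2. *Each rival that does not match has a* probe*. This is a virtual instance on one or two vertices on which every assignment has weight zero in $T'$, while exactly one has nonzero weight in $T[\sigma]$.*
3. *If a rival matches, then $g$ and $x$ are unique, and $\sigma'=g\circ\sigma$ on $C\setminus K$.*

*Each vertex in (1) and (2) has the null color toward all but at most $2d+k$ hubs.*

*Proof.* Each $f_a$ and each $f'_b$ is a product tensor, with one factor indexed by $(s,\rho|_K)$ and one for each hub outside $K$. Hub factors have null coordinate $1$, so they are proportional only when equal. Define the *distance* between two such tensors as the number of hub factors in which they differ. Since $T$ has no twins, distinct $f_a$ are at distance at least $4d$.

Consider a list of at most $2d-1$ of these tensors. Suppose all are at distance at least $2d$ from $f_a$, except possibly one, which is not a nonzero multiple of $f_a$. Starting with the exception, assign to each tensor a different position at which the factor of $f_a$ is not a multiple of its factor. At that position, choose a linear functional that kills its factor but not that of $f_a$. Use the null color at the other hubs. At the first position, if it is unassigned, use any coordinate where the factor of $f_a$ is nonzero. After scaling, the product functional is a virtual vertex that kills the list and has value $1$ on $f_a$. This proves (1), taking $K=\emptyset$.

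Call $b\in D'$ *close* to $a$ if $f'_b$ and $f_a$ are at distance less than $2d$. Each $b$ is close to at most one $a$. If some $a$ has no close $b$, apply the construction to all $f'_b$ and all $f_{a'}$ with $a'\neq a$. This gives a probe.

Otherwise closeness is a bijection $g$, because $|D'|\le d$. If some $f'_{g(a)}$ is not a nonzero multiple of $f_a$, the same construction gives a probe.

In the remaining case, a rival that does not match has $R'_c(g(a),g(b))\ne R_c(a,b)$ for some $a,b,c$. Join $e_a$ to $e_b$ by the virtual color consisting of $c$ minus $R'_c(g(a),g(b))$ times the null color. This is a probe, proving (2).

For (3), uniqueness follows from (1). Comparing factors at a hub $u\notin K$ gives $R'_c(\sigma'_u,g(a))=R'_c(g(\sigma_u),g(a))$ for all $a$ and $c$. There are no twins, so $\sigma'_u=g(\sigma_u)$. □

### A.3 Proof of Proposition 2

**The plain template.** For $n\in\mathbb Z^D$, define a vector $B^n$ and a number $q(n)$ by
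$$(B^n)_a=\prod_bB(a,b)^{n_b},\qquad q(n)=\prod_aB(a,a)^{\binom{n_a}2}\prod_{a<b}B(a,b)^{n_an_b}.$$
Thus $q(n)$ is the total background factor of an assignment with count vector $n$, and
$$q(n+m)=q(n)\,q(m)\,(B^n)^m.\tag{2}$$

The multiplicative group $\Lambda=\{B^n:n\in\mathbb Z^D\}$ is finitely generated and torsion-free. So the kernel of $n\mapsto B^n$ is a direct summand of $\mathbb Z^D$. By (2), $q$ is a homomorphism on this kernel. Extend it to a homomorphism $n\mapsto\eta^n$ with $\eta$ positive and rational. By (2) again, $q(n)=\eta^n\tilde q(B^n)$ for a well-defined function $\tilde q$ on $\Lambda$.

The group algebra $\mathbb Q[\Lambda]$, with basis $[y]$ for $y\in\Lambda$, is a Laurent polynomial ring. Let $T^\circ$ be the plain template with matrices $R_c$ and weights $w_s(a)\,\eta_a\,[B(\cdot,a)]$. The linear map $[y]\mapsto\tilde q(y)$ sends $Z_{T^\circ}(G)$ to $Z_T(G)$. Hence $Z_T\le Z_{T^\circ}$.

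Now let $T\in F(\theta)$ be leading in an expansion of $Z$. We may assume it has $d\ge1$ values.

**Step 1: we may assume that $\theta$ is empty.** Replace $Z$ by $H\mapsto Z(\theta+H)$. In (1), fix the part of $K$ inside $\theta$ and the values of the other vertices of $\theta$. Absorb those values into the weights, reduce, and collect. This gives an expansion of the new function whose templates have at most $d$ values. Sets $K$ properly contained in $\theta$ contribute only templates with fewer than $d$ values. So $T$ occurs in the new $F(\emptyset)$ with a coefficient $\gamma_T\ne0$.

**Step 2: choosing hubs.** For each value $a$, pick a sort at which $a$ has nonzero weight, and take $r\ge4d+k$ hubs of that sort. Let $\sigma$ map these hubs to $a$. This defines an instance $C$ without edges. For $K\subseteq C$, let $\omega(K)\neq0$ be the weight in $T$ of the assignment $\sigma|_K$ to $C[K]$.

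Expand $Z(C+H)$ by choosing a *scenario*: a set $K$, a term $(\gamma',T')$ of (1), and values $\sigma'$ for $C\setminus K$. Consider vertices of $H$ that are outside $K$ and have no edge to $K\setminus C$. Once their interactions with the hubs, including the background factors, are absorbed into their weights, they are governed by a rival. For fixed $r$, only finitely many rivals arise, whatever $H$ is.

Give a scenario with $K\subseteq C$ the coefficient $\gamma'$ times the weight of $\sigma'$ in $T'$. Let $c_x$ be the sum of these coefficients over such scenarios whose rival matches with factor $x$. Put $x^*=B^{(r,\dots,r)}\in\Lambda$. We claim that $c_{x^*}\ne0$ for some $r$.

Let $T_K$ be the template over $\Sigma[K]$ obtained from $T$ by taking the weights
$$w_s(a)\prod_{u\in K}R_{\rho(u)}(\sigma_u,a)B(\sigma_u,a).$$
Suppose a scenario with $K\subseteq C$ matches with factor $x^*$ through $g$. Then $\sigma'=g\circ\sigma$ by Lemma 1, and $g$ preserves $B$ by coherence. Cancel the factors of the hubs outside $K$, evaluated at the null color. What remains says that $g$ is an isomorphism $T_K\to T'$.

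Conversely, each such isomorphism gives a different scenario that matches with factor $x^*$. Its coefficient is $\gamma'\omega(C)/\omega(K)$. Therefore
$$\frac{c_{x^*}}{\omega(C)}=\sum_{K\subseteq C,\ |K|\le k}\ \frac1{\omega(K)}\sum_{(\gamma',T')\in F(C[K])}\gamma'\,|\mathrm{Iso}(T_K,T')|.$$
The summand depends only on the count vector $\nu$ of $\sigma|_K$, and each $\nu$ occurs $\prod_a\binom r{\nu_a}$ times. So the right side is a polynomial in $r$, with constant term $\gamma_T|\mathrm{Aut}(T)|\ne0$. This proves the claim. Fix such an $r$.

**Step 3: the oracle calls.** Given $G$, let $Y$ be the disjoint union of one probe for each non-matching rival and a copy of $G$ with no edges to the hubs. For $k<t\le3k+2$ and $m\in\mathbb N^D$, let $H_{t,m}$ be the disjoint union of $t$ copies of $Y$ and $m_a$ copies of each $e_a$. Call these copies *blocks*.

Up to isomorphism, $H_{t,m}$ expands into a number of instances polynomial in $|m|=\sum_a m_a$. Indeed $t$ is bounded, and the copies of $e_a$ expand by the multinomial theorem. So the oracle gives $Z(C+H_{t,m})$.

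In every scenario some copy of $Y$ avoids $K$. Its probes annihilate the scenario unless the rival matches. If it matches with factor $x$, identify $D'$ with $D$; then $B'=B$ by coherence.

Fix the values of all vertices outside $K$ in the blocks that meet $K$, and let $n'$ be their count vector. By (2), each vertex of the other blocks then has its weight in $T[\sigma]$ multiplied by the vector $\xi=xB^{n'}$.

Group the terms according to whether $K$ meets $i$ copies of $Y$ and $\nu_a$ copies of $e_a$:
$$Z(C+H_{t,m})=\sum_{i,|\nu|\le k}\binom ti\prod_a\binom{m_a}{\nu_a}\sum_{\xi,\,n}\gamma_{i,\nu,\xi}\;p^{(t-i)}_n\,\xi^{\,n+m-\nu}\,q(n+m-\nu).\tag{3}$$
Here $p^{(j)}_n$ is the total weight in $T[\sigma]$, omitting $B$, of the assignments to $j$ copies of $Y$ that have count vector $n$. The numbers $\gamma_{i,\nu,\xi}$ do not depend on $t$ or $m$, and $\gamma_{0,0,\xi}=c_\xi$.

**Step 4: recovering $Z_{T^\circ}(G)$.** By (2), the right side of (3) divided by $q(m)$ is an exponential polynomial $\sum_yQ_{t,y}(m)y^m$. Its frequencies lie in a known set of polynomial size: they have the form $xB^l$, with $x$ from a fixed finite set and $l$ of size $O(|V(G)|+1)$. Interpolate, and evaluate the coefficients at $m=0$. Only $\nu=0$ survives:
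$$Q_{t,y}(0)=\sum_i\binom ti\sum_{\xi B^n=y}\gamma_{i,0,\xi}\,p_n^{(t-i)}\,\xi^n\,q(n).$$

If $y\in\Lambda$, then $\xi=B^l$ for some $l$, and
$$\xi^nq(n)=q(n+l)/q(l)=\eta^n\tilde q(y)/\tilde q(\xi).$$
We can therefore compute
$$u_t:=\sum_{y\in\Lambda}\frac{Q_{t,y}(0)}{\tilde q(y)}[y]=\sum_{i=0}^k\binom ti h_iP^{t-i},$$
where
$$h_i=\sum_{\xi\in\Lambda}\frac{\gamma_{i,0,\xi}}{\tilde q(\xi)}[\xi],\qquad P=\sum_np_n^{(1)}\eta^n[B^n].$$

Step 2 gives $h_0\ne0$. If $P=0$, all the $u_t$ vanish. Otherwise $u_t$ is $P^t$ times a nonzero polynomial in $t$ of degree at most $k$. Its minimal recurrence then has characteristic polynomial $(X-P)^j$, with $1\le j\le k+1$. Our $2k+2$ consecutive terms determine this recurrence by linear algebra, and hence determine $P$.

Finally, each probe has exactly one assignment of nonzero weight. So $P$ is a fixed nonzero monomial times $Z_{T^\circ}(G)$. □

### A.4 Two lemmas on counting constraints

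Fix an oracle. Call a set of functions on a finite domain *available* if #CSP for each finite subset reduces to that oracle. Functions obtained from available ones by products and summation of variables can be added to the set. The next lemma is the usual thickening argument [9, 3].

**Lemma 2.** *Let $f$ belong to an available set. Let $\vartheta$ be a polynomial-time multiplicative map, defined on products of nonzero values of $f$. Then one may add the function obtained by applying $\vartheta$ to the nonzero values of $f$.*

*Proof.* Replace each occurrence of the new function by $t\geq1$ copies of $f$. The result is $\sum_xQ_xx^t$, where $x$ ranges over polynomially many nonzero products. Interpolate, and return $\sum_xQ_x\vartheta(x)$. □

We need Fact 1 for infinitely many functions at once. The proof uses small primes, as in Valiant's treatment of the permanent [20].

**Lemma 3.** *Let $\mathcal F$ be any set of rational-valued functions of bounded arity on a finite domain. Either some finite subset has a #P-hard #CSP, or $\#\mathsf{CSP}(\mathcal F)$ is solvable in polynomial time with the functions given by their tables.*

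*Proof.* Suppose no finite subset is hard. Partition $\mathcal F$ into finitely many classes by arity and by sign pattern, with entries in $\{0,\pm1\}$.

For a class with support $X$, consider the subgroup of $\mathbb Z^X$ generated by the vectors $(v_p(f(x)))_{x\in X}$. Here $f$ ranges over the class, and $v_p$ over the $p$-adic valuations. Finitely many of these vectors, say $\alpha_1,\dots,\alpha_r$, generate it.

Let $\Gamma$ contain, for every class, its sign pattern and the functions $2^{\alpha_j}$, extended by zero outside $X$. By Lemma 2, $\#\mathsf{CSP}(\Gamma)$ reduces to #CSP for a finite subset of $\mathcal F$. By Fact 1, it is in FP.

Take an input, and a prime $\ell$ of polynomial magnitude that divides no numerator or denominator of a nonzero table entry. Let $g$ be a primitive root modulo $\ell$. For each table $f$,
$$\log_g|f|\equiv\sum_pv_p(f)\log_gp\pmod{\ell-1}.$$
So there are integers $0\le k_j<\ell-1$ with $|f|\equiv g^{\sum_jk_j\alpha_j}\pmod\ell$ on $X$. Find them by exhaustive search.

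Replace $f$ by its sign pattern and $tk_j$ copies of each $2^{\alpha_j}$. The new value is $\sum_ha_h2^{th}$, with integer coefficients $a_h$ and polynomially bounded exponents $h$. Interpolate in $t$. The original value is congruent to $\sum_ha_hg^h$ modulo $\ell$.

After denominators are cleared, that value is an integer of polynomial length. Chinese remaindering over polynomially many such primes recovers it. □

### A.5 Proofs of Proposition 3 and Theorem 1

Fix a plain template $T=(D,w,R)$. Isolated vertices contribute known factors, so we assume that there are none.

**Schedules.** Start with all values *live* at every vertex. A nonempty set $X$ of live values at $v$ may be deleted by either of two rules.

- **(Z)** For some neighbor $u$, the rows of $R_{c(v,u)}$ indexed by $X$ vanish on the live values of $u$.
- **(T)** For every neighbor $u$, these rows agree on the live values of $u$, and $\sum_{a\in X}w_{s(v)}(a)=0$.

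Neither rule changes the sum over assignments of live values. Apply the rules until none applies. If some vertex loses all its values, then $Z_T(G)=0$. Otherwise we call the process a *schedule*.

We record a real time for each deletion, and justify the deletion by the live sets strictly before that time. Justifications persist when the live sets of neighbors shrink, so ties can be broken. The increasing list of times at a vertex is its *timetable*. Applying an increasing bijection of $\mathbb R$ to all times preserves a schedule.

Let $A_v$ be the final live set of $v$. The *ports* of $v$ are the pairs $(c(v,u),A_u)$ for its neighbors $u$. The vector $\deg v$ counts the neighbors at each port. The *kind* of $v$ consists of its sort, its set of ports, and its sequence of deleted sets together with the rules used. The kind of an edge $uv$ consists of its color and the kinds of $u$ and $v$.

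There are finitely many kinds, and we consider only those that occur in some schedule. Whether a further rule applies at a vertex depends only on its kind.

Fix a kind $\kappa$. At each port $p=(c,A)$, every live value has a nonzero row of $R_c$ on $A$. Write $a\sim a'$ if the rows of $a$ and $a'$ are proportional at every port, and choose a set $D_\kappa$ of representatives. If $a\sim i\in D_\kappa$, let $\lambda_p(a)>0$ be the ratio of the row of $a$ to that of $i$ at $p$. For a vector $e$ indexed by ports, put
$$W_e(i)=\sum_{a\sim i}w_s(a)\lambda(a)^e.$$
We suppress $\kappa$ in this notation. Since (T) does not apply, $e\mapsto W_e(i)$ is a nonzero exponential sum. Grouping values by their representatives gives
$$Z_T(G)=\sum_{(i_v)}\ \prod_vW_{\deg v}(i_v)\prod_{\text{edges }uv}R_{c(u,v)}(i_u,i_v).\tag{4}$$

**Links.** We now construct a substitute for equality, related to the contractors of Lovász and Szegedy [18]. We need a single instance, because linear combinations cannot be used at polynomially many places.

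**Lemma 4.** *For each kind $\kappa$, there is a scheduled instance $J$ with nonadjacent vertices $z,z'$ of kind $\kappa$ and a common degree vector $\delta$, such that:*

1. *The $D_\kappa\times D_\kappa$ matrix $\bar J$ is nonsingular. Its entries are the sums over live assignments with the values of $z,z'$ fixed and their weights omitted.*
2. *The functions $W_{2\delta}$, $W_{3\delta}$ and $W_{2\delta+1_p}$ vanish nowhere, where $1_p$ is the unit vector of any port $p$.*
3. *Any two timetables that differ in at most one coordinate can be given to $z,z'$, without changing any kind.*

*Proof.* Take a scheduled instance $G$, with all times distinct, and a vertex $v$ of kind $\kappa$. A *cover* of $G$ is an instance with a map to $G$ that preserves sorts and colored edges, such that each vertex has a neighbor over each neighbor of its image. The schedule of $G$ pulls back to any cover, with the same kinds.

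We find $J$ among the covers, with $z,z'$ over $v$. Then (3) holds: move one time of $z'$ slightly, which changes no comparison with its neighbors, and apply an increasing bijection of $\mathbb R$.

*A power template.* Let $h=|D_\kappa|$. Define a plain template $U$ whose sorts are the vertices of $G$ and whose non-null colors are the directed edges of $G$. Its values *over* $u$ are the tuples $\bar a\in A_u^h$. Such a value has weight $\prod_lw_{s(u)}(a_l)$ at sort $u$, and zero at other sorts. The color $(u,u')$ has entry $\prod_lR_{c(u,u')}(a_l,b_l)$ between values over $u$ and $u'$, and zero elsewhere.

On a cover $J$, with the values of $z,z'$ fixed to $\bar a,\bar b\in D_\kappa^h$ and their weights omitted, $U$ gives $\prod_l\bar J(a_l,b_l)$.

Nonzero product tensors are proportional only if their factors are. So two values of $U$ are twins exactly when they lie over the same vertex, lie in the same product of $\sim$-classes, and have the same vector $\prod_l\lambda(a_l)$.

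Consider the product of the classes of $i_1,\dots,i_h$. The sum over its members of the weight times $(\prod_l\lambda(a_l))^e$ is $\prod_lW_e(i_l)$, which is a nonzero function of $e$. Thus every product of classes contains a twin class of nonzero total weight.

Merge the twins of $U$ and delete the values of weight zero, obtaining $U'$. Every value of $U$ has, color by color, rows that are positive multiples of those of a retained value. Restricting rows to $U'$ therefore keeps nonzero rows nonzero, distinct rows distinct, and non-proportional rows non-proportional. In particular, $U'$ is reduced.

*A virtual cover with nonzero value.* Apply Lemma 1 to $U'$ with $k=0$, using sufficiently many hubs of each value. Give each hub the sort of its value. Join two hubs, by the appropriate color, whenever their values lie over adjacent vertices and have a nonzero entry.

Attach one probe for each $\sigma'$ such that the rival $U'[\sigma']$ does not match. Attach also $m_a$ copies of each $e_a$.

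When the hubs take the values $\sigma$, each attached vertex is forced to one value, over some $u$. For each neighbor $u'$ of $u$, join this vertex by the color $(u,u')$ to a hub that it does not yet use and with which it has a nonzero entry.

Only the matching hub assignments $g\circ\sigma$ contribute, and these maps $g$ preserve the matrices of $U'$. The total is a nonzero scalar times $\sum_gx_g^{n+m}$. Here $x_g$ is the matching factor, and $n$ counts the values of the hubs and probes. As a function of $m$, this sum has a positive integer coefficient at the frequency $(1,\dots,1)$. Choose $m$ so that the total $\Omega$ is nonzero.

*The terminals.* Add $z,z'$ over $v$. For each neighbor $u$ of $v$, choose an integer $\delta_u\geq1$. Sum over all sequences $b_1,\dots,b_{\delta_u}$ of values of $U'$ over $u$, joining both $z$ and $z'$ to the $j$th hub of value $b_j$, for each $j$.

Let $\mathbf r_u(\bar a)$ be the row of $\bar a$ in the color $(v,u)$, restricted to the values of $U'$ over $u$. Every matching $g$ permutes those values. So, with $z,z'$ fixed to $\bar a,\bar b$ and their weights omitted, the virtual instance has value
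$$\Psi(\bar a,\bar b)=\Omega\prod_u\langle \mathbf r_u(\bar a),\mathbf r_u(\bar b)\rangle^{\delta_u}.$$

Let $\bar a$ list $D_\kappa$, and let $\pi$ permute coordinates. Since $\pi$ is an automorphism of $U$, the vectors $\mathbf r_u(\bar a)$ and $\mathbf r_u(\pi\bar a)$ have equal norms. If $\pi$ is not the identity, they are non-proportional for some $u$. By Cauchy–Schwarz, the identity term dominates when all $\delta_u$ are large, so
$$\sum_\pi\operatorname{sgn}(\pi)\Psi(\bar a,\pi\bar a)\ne0.\tag{5}$$

The threshold for the $\delta_u$ depends only on $U'$, so we may choose them before the hubs. All sufficiently large degree vectors $\delta$ are attainable. The product of the quantities in (2) is a nonzero exponential sum in $\delta$, so we can also satisfy (2).

Finally, expand the virtual instance. Terms in which some edge color does not fit the sorts of its ends vanish identically. Every other term is a cover $J$, and contributes a multiple of $\det\bar J$ to (5). One of these determinants is nonzero. □

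**Simulating constraints.** Vertices with the same kind and timetable, in disjoint scheduled instances, can be identified. The result is scheduled, with the same kinds.

A *wire* is a chain of $\ell\ge2|D|$ copies of $J$, identified end to end. Any timetable can be turned into any other of the same length by at most $2|D|$ changes of a single coordinate: move the coordinates far to the right, last first, and then to their targets, first first. By Lemma 4(3), a wire can therefore join two vertices of kind $\kappa$ with arbitrary timetables.

Put $\Delta=\operatorname{diag}(W_{2\delta})$. In (4), a wire adds $\delta$ to the degree of each end and contributes the matrix $(\bar J\Delta)^\ell\Delta^{-1}$.

Use the same $\ell$ for all wires. The partition function is then a polynomial in the entries of the finitely many matrices $(\bar J\Delta)^\ell$, of degree at most the number of wires. Such polynomials form a space of polynomial dimension, on which multiplication by the matrices $\bar J\Delta$ acts invertibly. By Cayley–Hamilton, we obtain a computable recurrence in $\ell$ that can be run backward to $\ell=0$. This is stretching, as in [9]. We may thus treat a wire as an equality constraint of weight $1/W_{2\delta}$.

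Represent a variable of kind $\kappa$ by a long enough cycle of vertices joined by wires. Its weights cancel, so it ranges freely over $D_\kappa$. Define
$$\mu_p=W_{2\delta+1_p}/W_{2\delta},\qquad V_e=W_e\prod_p\mu_p^{-e_p}.$$
We realize three families of constraints, using fresh cycle vertices for each occurrence.

*Edges.* Take an edge kind with color $c$ and ports $p,p'$. Join two cycle vertices of the appropriate kinds by $c$. Give them the timetables of the ends of such an edge in some schedule. Every use of (T) remains justified, because it was justified toward that neighbor in that schedule. Uses of (Z) remain justified, and no port is added. We obtain the constraint
$$E(i,j)=R_c(i,j)\,\mu_p(i)\,\mu_{p'}(j).$$

*Stars.* Attach $e_p$ such edges at each port $p$ of one cycle vertex, rescaling times so that they agree at the center. We obtain
$$\frac{V_{2\delta+e}(i)}{V_{2\delta}(i)}\prod_lE_l(i,j_l).$$

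*Chords.* Add one wire between two vertices of the same cycle. We obtain $W_{3\delta}^2/W_{2\delta}^3=V_{3\delta}^2/V_{2\delta}^3$.

Regard the $D_\kappa$ as disjoint parts of one domain, and extend functions by zero. A #CSP instance that uses a variable with two kinds has value zero, and unused variables give known factors. So these constraints form an available set for the oracle $Z_T$.

By Lemma 2, we may invert nonzero values. Multiply a star by the inverses of its $E_l$ and sum over the $j_l$. This gives $V_{2\delta+e}/V_{2\delta}$, multiplied by the numbers of nonzero entries in the rows of the $E_l$. Those numbers are positive and available in the same way, so they can be divided out.

The case $e=\delta$, squared and divided by the chord, gives $V_{2\delta}$. Hence **the functions $E$, together with all $V_e$ for $e\ge2\delta$, form an available set.**

**Completing the proof of Proposition 3.** Call a rational point $y$ for the indeterminates *admissible* if its coordinates are nonzero and no entry of any $W_{2\delta}$ or $W_{2\delta+1_p}$ vanishes there. This excludes one fixed hypersurface.

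Let $\mathcal F$ consist of the evaluations of the functions $E$ and $V_e$, for $e\ge2\delta$, at all admissible points. By Lemma 2, $\mathcal F$ is available. If a finite subset is #P-hard, then so is $Z_T$. Otherwise Lemma 3 gives a polynomial algorithm for $\#\mathsf{CSP}(\mathcal F)$, and we compute $Z_T(G)$ as follows.

Find a schedule greedily. For admissible $y$, let
$$S(t)=\sum_{(i_v)}\ \prod_vV_{\deg v+(t,\dots,t)}(i_v)\prod_{\text{edges }uv}E(i_u,i_v),$$
evaluated at $y$. By (4), $S(0)$ is the value of $Z_T(G)$ at $y$.

Once $t$ exceeds a constant, $S(t)$ is an instance of $\#\mathsf{CSP}(\mathcal F)$. Moreover, $S$ is an exponential sum whose frequencies are products of $|V(G)|$ numbers from a list of bounded length. So interpolation gives $S(0)$.

Finally, the Laurent polynomial $Z_T(G)$ has exponents of size $O(|V(G)|)$. Multiply it by a fixed polynomial defining the excluded hypersurface, interpolate on a grid, and divide. □

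**Proof of Theorem 1.** Take the expansion from Proposition 1, and delete every template with $Z_T\in\mathsf{FP}$. This changes the function by a function in FP. If nothing remains, then $\mathsf{PROB}[\mathbb S]\in\mathsf{FP}$, and so $\mathsf{QINF}[\mathbb S]\in\mathsf P$.

Otherwise let $T$ be leading in what remains. Since $Z_T\le Z_{T^\circ}$, the function $Z_{T^\circ}$ is not in FP. By Proposition 3 it is #P-hard, and by Proposition 2 so is $\mathsf{PROB}[\mathbb S]$.

The probability of evidence has a known denominator of polynomial length. Binary search on $\gamma$ therefore gives $\mathsf{PROB}[\mathbb S]\le\mathsf{QINF}[\mathbb S]$. So $\mathsf{QINF}[\mathbb S]$ is PP-hard, and it belongs to PP. □

### A.6 Proof of Theorem 2

Give all roots probability $1/2$. Run the construction of A.1 with the following signature. Sorts are the complete valuations of the atoms about one individual, each together with the assertion of $\varphi$. The non-null colors are the $c_\beta$.

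A vector $\mathbf p$ of probabilities for the atoms about a pair is then a virtual color, with matrix
$$M_{\mathbf p}=\sum_\beta\frac{\mathbb P_{\mathbf p}(\beta)}{p_\beta}M_{c_\beta}.$$
Likewise, the probabilities for one individual form a virtual sort. By multilinearity, (1) computes $\mathbb P(\varphi)$ on every database. The matrices in the definition of separability are the restrictions of $M_{\mathbf p}$ to the values of the templates in this expansion.

If they all have rank at most one, factor the matrix of each pair. Each $Z_T$ becomes a product of sums over single vertices, so (1) can be evaluated in polynomial time.

Now suppose that $M_{\mathbf p}$ has rank at least two for some $T$. Then so does the entrywise quotient $R_{\mathbf p}=M_{\mathbf p}/B$. To see this, suppose $R_{\mathbf p}$ has rank one. Then the two products in each $2\times2$ minor of $M_{\mathbf p}$ agree up to a positive constant. Every entry of $M_{\mathbf p}$ is an integer polynomial that takes the value $1$ at some Boolean point, so it is primitive. By Gauss's lemma the constants are $1$, a contradiction.

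Since $T$ is reduced, we can choose a rational $\mathbf p$ at which $R_{\mathbf p}$ is positive, has distinct rows, and has rank at least two. We can also choose rational probabilities defining a sort of $T$ at which no weight vanishes. Add the finitely many sorts and colors needed for these choices to the signature. The template $T$ remains in the expansion. Up to a known factor, every instance is a database with probabilities in a fixed finite set.

In $T^\circ$, consider a directed triangle with the chosen sort and color. No deletion rule applies. By A.5, the function $R_{\mathbf p}(i,j)\mu_p(i)\mu_{p'}(j)$ on representatives is available. Evaluate it at an admissible point and take absolute values, using Lemma 2. The result is positive and has rank at least two, so $Z_{T^\circ}$ is #P-hard by Fact 2.

Proposition 2, applied to the one-term expansion $Z_T$, shows that $Z_T$ is #P-hard. If $\#\mathsf P\subseteq\mathsf{FP}$, there is nothing more to prove. Otherwise $T$ survives the deletion in the proof of Theorem 1, and that proof gives the hardness of $\mathsf{PQE}[\varphi]$. □

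### A.7 Proof of Theorem 3

We use delayed diagonalization [16, 19]. Let $L$ be the PP-complete problem MAJSAT for CNFs, and let
$$\varphi_0=\forall x\,\exists y:\ \big(\mathsf{pos}(x,y)\wedge\mathsf{sat}(y)\big)\vee\big(\mathsf{neg}(x,y)\wedge\neg\mathsf{sat}(y)\big).$$
As in [7, proof of Theorem 7], a CNF of length $\ell$ translates into evidence $\mathbf E$ on $\mathsf{pos}$ and $\mathsf{neg}$, such that $\mathbb P(\varphi_0\mid\mathbf E)$ is its fraction of satisfying assignments. By padding with unused propositions and tautological clauses, the domain can have size exactly $\ell$.

Enumerate the clocked polynomial-time machines. Since $L\notin\mathsf P$, each errs about $L$ infinitely often. So there is a computable $r$ such that each of the first $n$ machines errs at some length in $[n,r(n)]$.

Choose a time-constructible $f$ with $f(t)>\max\{2t,\,2^{r(2^{2^t})}\}$. Put
$$t_0=1,\qquad t_{j+1}=f(t_j),\qquad n_j=2^{2^{t_j}},\qquad X=\bigcup_{j\text{ even}}[t_j,t_{j+1}).$$
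To decide whether $N\in X$, generate the $t_j$ in unary and stop as soon as a count exceeds $N$. This takes $O(N)$ steps. By Fact 3, some three-variable sentence $\varphi_X$, with fresh relations, has models exactly of the sizes in $X$.

Let $\mathbb S$ give all roots probability $1/2$, and define $A\equiv\varphi_X$ and $A'\equiv\varphi_X\wedge\varphi_0$. If $N\notin X$, both atoms are false, and inference is a product computation. If $N\in X$, then $\mathbb P(A'\mid A,\mathbf E)=\mathbb P(\varphi_0\mid\mathbf E)$.

Suppose $\mathsf{QINF}[\mathbb S]\in\mathsf P$. Then a polynomial-time machine decides $L$ at all lengths in $X$. These lengths include $[n_j,r(n_j)]$ for every even $j$, contradicting the choice of $r$.

Suppose instead that $L\le\mathsf{QINF}[\mathbb S]$. On inputs of length $\ell$, answer oracle calls with $N<\log_2\log_2\ell$ by brute force, and answer all others as if $N\notin X$. With the clock of the reduction, this takes polynomial time.

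For large odd $j$ and $\ell\in[n_j,r(n_j)]$, every call of the second sort has $t_j\le N\le2^{r(n_j)}<t_{j+1}$. So $N\notin X$, and the call is answered correctly. This again contradicts the choice of $r$. □
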